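# The largest dissolution point of a fixed point cluster in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit is established for the robustness that homogeneity and isolation conditions can guarantee for Mahalanobis fixed point clusters. Let the level $\alpha<\frac12$ be fixed, let $c=\chi^2_{p;1-\alpha}$, and consider clusters of $m\ge p^7$ points in $\mathbb R^p$, at most half of which lie on any hyperplane. As $p\to\infty$, the largest dissolution point of such a cluster is $(\frac92+o(1))(1-p/c)$, which is of order $p^{-1/2}$. For the stronger requirement used in isolation robustness of type II, the sharp constant is $4$. The upper bounds are obtained by adding midpoints of pairs of cluster points. They are attained asymptotically by perturbed products of simplices.

## 1 Introduction

The dissolution point and isolation robustness (Hennig (2008)) describe how a cluster reacts when points are added to a dataset. Hennig (2009) applied these concepts to fixed point clusters (FPCs). For one-dimensional data, he showed that an FPC withstands $g$ added points if few observations lie near its border. He also proved a form of isolation robustness under a homogeneity condition.

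The present paper asks how far such results can be taken if the dimension $p$ is arbitrary and any conditions on homogeneity and isolation are allowed. In other words, how robust is the most robust FPC?

The closest earlier bound concerns M-estimators of scatter. Maronna (1976) and Tyler (1986) showed by a trace identity that these break down if a proportion of more than $1-p/K$ of the data is placed at the center, where $K$ is the supremum of their $\psi$-function. The same argument prevents an FPC with cutoff $c$ from being reproduced exactly once the proportion of added points exceeds $1-p/c$. But FPCs may overlap, and a cluster is dissolved only if *no* similar FPC is left. In high dimensions this turns out to take up to $9/2$ times as many points, and asymptotically no more for large nondegenerate clusters.

Section 2 recalls the robustness concepts. Section 3 contains the results and the extremal example. All proofs are in Section 4.

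## 2 Robustness concepts

### 2.1 The dissolution point

A dataset is a finite indexed family of points in $\mathbb R^p$. Points with different indexes are distinguished even if they coincide. Let $C$ be a cluster of a dataset $X$, with $|C|=m$, and let $X\cup Y$ be the dataset after the addition of the points $Y$. Subsets of $X$ are compared by the Jaccard similarity $\gamma(C,D)=|C\cap D|/|C\cup D|$.

**Definition 1.** Let $g_\Delta(X,C)$ be the smallest size of a $Y$ such that $X\cup Y$ has no cluster $W$ with $\gamma(C,W\cap X)>\frac12$. The **dissolution point** of $C$ is
$$\Delta(X,C)=\frac{g_\Delta(X,C)}{m+g_\Delta(X,C)}.$$

This is Definition 1 of Hennig (2009), with the minimum in his formula for $\gamma^*$ read as a maximum, as his proofs require.

### 2.2 Isolation robustness

The isolation $i(C)$ is the smallest Euclidean distance between $C$ and $X\setminus C$, with $i(C)=\infty$ if $X=C$. Isolation robustness of type II requires in addition that the surviving cluster contains no point of $X\setminus C$.

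**Definition 2.** Let $g_{II}(X,C)$ be the smallest size of a $Y$ such that $X\cup Y$ has no cluster $W$ with $W\cap X\subseteq C$ and $\gamma(C,W\cap X)>\frac12$.

A theorem on isolation robustness of type II asserts that $g_{II}(X,C)>g$ whenever $C$ fulfills a homogeneity condition and $i(C)$ exceeds a value determined by $g$ and the distances within $C$. Always $g_{II}\le g_\Delta$, with equality if $X=C$.

## 3 Fixed point clusters

### 3.1 Definition and notation

Throughout, $0<\alpha<\frac12$ is fixed and
$$c=\chi^2_{p;1-\alpha},\qquad \tau=1-\frac pc .$$
By the central limit theorem, $\tau\sim\Phi^{-1}(1-\alpha)\sqrt{2/p}$ as $p\to\infty$.

For a data subset $W$ with mean $\mu_W$ and nonsingular maximum likelihood covariance matrix $\Sigma_W$, put
$$d_W^2(x)=(x-\mu_W)'\Sigma_W^{-1}(x-\mu_W).$$
The *domain* of $W$ is $\{x: d_W^2(x)\le c\}$. Points outside the domain are *outliers* with respect to $W$.

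**Definition 3.** A subset $W$ of a dataset is a **(Mahalanobis) fixed point cluster** if it consists of exactly those data points that lie in its domain.

As in Hennig (2009), the clustering is the collection of all FPCs.

Call $C$ *nondegenerate* if no hyperplane contains more than half of its points. This implies $m\ge2p$, and it holds for any $m\ge 2p$ points in general position. Every set containing more than half of a nondegenerate $C$ has a nonsingular covariance matrix. Conventions for singular covariance matrices therefore play no role below.

### 3.2 Limits of robustness for fixed point clusters

In every dimension, a number of added points proportional to $m$ suffices for dissolution.

**Proposition 1.** *For every $p$ there is an integer $J=J(p)$, with $J(1)=1$, such that every nondegenerate FPC of size $m$ satisfies $g_\Delta(X,C)\le 2m\,((\lceil c\rceil+1)^J-1)$.*

Hence a homogeneity condition for isolation robustness of type II has to depend on $g$ if it is to admit any nondegenerate cluster. In high dimensions, far fewer points suffice.

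**Theorem 1.** *For every $\epsilon>0$ there are $K=K(\epsilon)$ and $p_0=p_0(\alpha,\epsilon)$ such that, for $p\ge p_0$, every nondegenerate FPC $C$ of size $m$ in every dataset $X$ in $\mathbb R^p$ satisfies*
$$g_\Delta(X,C)\le\left(\tfrac92+\epsilon\right)\tau m+Kp,\qquad g_{II}(X,C)\le(4+\epsilon)\tau m+Kp .$$

The added points leave no similar FPC at all. Theorem 1 therefore also applies to every algorithm that reports only some of the FPCs. For the collection of all FPCs, neither constant can be lowered.

**Theorem 2.** *For every $0<\epsilon<1$ there is $p_0=p_0(\alpha,\epsilon)$ such that the following holds for $p\ge p_0$ and $m\ge p^7$.*

*(a) For every $v>0$ there is a dataset $X$ in general position in $\mathbb R^p$ with an FPC $C$ of size $m$ such that $i(C)>v$ and $g_\Delta(X,C)>(\frac92-\epsilon)\tau m$.*

*(b) There are a set $C$ of $m$ points in general position in $\mathbb R^p$ and a number $v<\infty$ such that, in every dataset $X\supseteq C$ with $i(C)>v$, the set $C$ is an FPC and $g_{II}(X,C)>(4-\epsilon)\tau m$.*

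The two theorems and the asymptotics of $\tau$ give the following.

**Corollary 1.** *Let $\Delta^*(p,m)$ be the largest dissolution point of a nondegenerate FPC of size $m$ in $\mathbb R^p$. As $p\to\infty$, uniformly in $m\ge p^7$,*
$$\Delta^*(p,m)\sim\frac92\left(1-\frac pc\right)\sim\frac{9\,\Phi^{-1}(1-\alpha)}{\sqrt{2p}} .$$
*The asymptotic upper bound already holds if $m/p^{3/2}\to\infty$, and $\Delta^*(p,m)\to0$ already holds if $m/p\to\infty$.*

Theorem 2 is proven for the following datasets.

**Example 1.** Put
$$\ell=\lfloor p^{0.45}\rfloor,\qquad k=\ell^2\sim p^{0.9},\qquad L=\lfloor (p-1)/k\rfloor\sim p^{0.1}.$$
Divide the coordinates into $L$ blocks of length $k$, a further $p-1-kL$ coordinates, and a last coordinate. Call the elements of $[k]=\{1,\dots,k\}$ *symbols*, and let
$$\Xi=\Big\{\xi\in\{-1,1\}^k:\ \Big|\sum_a\xi_a\Big|=\ell\Big\}.$$
A *label* is a tuple $\omega=(a_1,\dots,a_L,\xi_1,\dots,\xi_L,u,h)$. Under the distribution $P_0$, its components are independent and uniform, with $a_i\in[k]$, $\xi_i\in\Xi$, $u\in\{-1,1\}^{p-1-kL}$ and $h\in\{-1,1\}$. The distribution $P_1$ is the same, except that $h$ equals a constant $H>\max(v+2,\,2\sqrt{c+1})$.

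For small $\delta>0$, the label $\omega$ gives the point
$$x=(e_{a_1}+\delta\xi_1,\ \dots,\ e_{a_L}+\delta\xi_L,\ u,\ h),$$
where $e_1,\dots,e_k$ are the unit vectors of $\mathbb R^k$. Each point is then moved by at most $\delta^2$ to obtain general position.

The cluster $C$ comes from $m$ labels that approximate $P_0$, as specified in the proof. The two cases of Theorem 2 are set up as follows.

- In case (a), $X$ consists of $C$ and of $\lfloor m/2\rfloor$ points whose labels approximate $P_1$. Put $P=\frac23P_0+\frac13P_1$, $\theta=\frac23$ and $\lambda=\frac92$.
- In case (b), $X=C$ to begin with. Put $P=P_0$, $\theta=\frac12$ and $\lambda=4$.

For a block $j$ and a set $S$ of $s=\lfloor\theta k\rfloor+2$ symbols, the *face* $F(j,S)$ consists of the points of $X$ with $a_j\in S$.

The idea is that every face is similar to $C$ and has a very thin domain. To enter many of these domains, an added point must have few nonzero coordinates in many blocks. This gives it a large Mahalanobis distance, so that it does little harm as an inlier. Midpoints strike the best balance between these two effects.

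Theorems 1 and 2 are asymptotic, and the value of $p_0$ resulting from the proof of Theorem 2 is very large. The exponent 7 has not been optimized. I have not determined $\Delta^*(p,m)$ for fixed small $p$, nor whether the term $Kp$ in Theorem 1 can be reduced.

## 4 Proofs

Write $A\preceq B$ if $B-A$ is positive semidefinite. Let $z(x)\in\mathbb R^{p+1}$ consist of a first coordinate 1 followed by any invertible affine transform of $x$. The usual relation between leverage and Mahalanobis distance is
$$z(x)'\Big(\sum_{y\in W}z(y)z(y)'\Big)^{-1}z(x)=\frac{1+d_W^2(x)}{|W|}.\tag{1}$$
These leverages sum to $p+1$ over $x\in W$. This gives the trace identity
$$\sum_{x\in W}\left(1-d_W^2(x)/c\right)=\tau|W|.\tag{2}$$

The following published results are used, besides the inequalities of Hoeffding (1963). Here $K_1,K_2,K_3$ are positive absolute constants.

**(VC)** Given a class of sets of VC dimension at most $D\ge1$ and a distribution with finite support, there are, for every $n$, $n$ points of the support (repetitions allowed) whose relative frequencies approximate the probabilities of all sets in the class within $K_1\sqrt{D/n}$ (Vershynin (2018), Theorem 8.3.23). The sets $\{f>0\}$, with $f$ in a $D$-dimensional vector space of functions, have VC dimension at most $D$ (Dudley (1978)).

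**(BSS)** For $v_1,\dots,v_n\in\mathbb R^d$ and $0<\eta<1$ there are weights $w_i\ge0$, at most $\lceil d/\eta^2\rceil$ of them nonzero, such that
$$\sum v_iv_i'\preceq\sum w_iv_iv_i'\preceq\Big(\frac{1+\eta}{1-\eta}\Big)^2\sum v_iv_i'$$
(Batson, Spielman and Srivastava (2012)).

**(MV)** A class $\mathcal F$ of functions bounded by 1 is said to *$t$-shatter* $x_1,\dots,x_n$ if there are levels $r_i$ such that, for every index set $I$, some $f\in\mathcal F$ has $f(x_i)\le r_i$ for $i\in I$ and $f(x_i)\ge r_i+t$ for $i\notin I$. Let $\mathrm{vc}(t)$ be the largest such $n$. For every probability measure $\mu$ and $0<t<1$, a $t$-separated subset of $\mathcal F$ in $L_2(\mu)$ has at most $(2/t)^{K_2\mathrm{vc}(K_3t)}$ elements (Mendelson and Vershynin (2003), Theorem 1).

**Proof of Proposition 1:** By (VC), there are points $y_1,\dots,y_J$, with $J$ depending only on $p$, such that every ellipsoid containing more than half of $C$ contains one of them. For $p=1$, take a median of $C$. Add
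$$g_i=\lceil c\rceil(2m+g_1+\dots+g_{i-1})$$
copies of $y_i$ for each $i$. The total is the number stated.

Suppose that $W$ is an FPC with $\gamma(C,W\cap X)>\frac12$. Then $W$ contains more than half of $C$, and $|W\cap X|<2m$. Let $i$ be the largest index for which $y_i$ lies in the domain of $W$. Then $n=|W|-g_i$ is smaller than $2m+g_1+\dots+g_{i-1}$.

The leverages of the $g_i$ identical points sum to at most 1. The other $n$ leverages therefore sum to at least $p\ge1$, and each is at most $(c+1)/|W|$. This gives $g_i\le cn$, a contradiction. ∎

Ellipsoids have VC dimension of order $p^2$ (Akama and Irie (2011)), so (VC) would give Theorem 1 only with $Kp^2$ in place of $Kp$. The next lemma avoids this loss.

**Lemma 1.** *Let $\mathcal F$ consist of the functions $x\mapsto\min(1,\tilde x'M\tilde x)$, where $\tilde x=(1,x)$ and $M\succeq0$. For every $0<\zeta<1$ there is $K_0=K_0(\zeta)$ with the following property. For every finitely supported distribution $Q$ on $\mathbb R^p$ and every integer $g\ge K_0p$, there are $y_1,\dots,y_g$ such that*
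$$\Big|\frac1g\sum_i f(y_i)-E_Qf\Big|\le\zeta\quad\text{for all }f\in\mathcal F.$$

**Proof of Lemma 1:** Suppose that $x_1,\dots,x_n$ are $t$-shattered, $0<t\le1$. The levels satisfy $0\le r_i\le1-t$. Put $v_i=\tilde x_i/\sqrt{r_i+t/2}$ and apply (BSS) to the vectors $(v_i,1)$ with $\eta=t/20$. The resulting weights have a support $I$ of size at most $\lceil400(p+2)/t^2\rceil$. Since $((1+\eta)/(1-\eta))^2\le1+t/4$, they satisfy
$$\sum v_iv_i'\preceq\sum w_iv_iv_i',\qquad \sum w_i\le(1+t/4)n .$$
Shattering provides $M\succeq0$ with $v_i'Mv_i\le1$ for $i\in I$ and $v_i'Mv_i\ge1+t/2$ for $i\notin I$. Therefore
$$(1+t/2)(n-|I|)\le\sum v_i'Mv_i\le\sum w_i\,v_i'Mv_i\le(1+t/4)n .$$
It follows that $n\le6|I|/t$, so $\mathrm{vc}(t)=O(p/t^3)$.

By (MV), in every empirical $L_2$-norm, $\mathcal F$ has a $\zeta/4$-net of size at most $\mathcal N$, where $\log\mathcal N=O_\zeta(p)$. Draw the $y_i$ independently from $Q$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected supremum of the deviations is at most $\zeta/2+2\sqrt{2\log(2\mathcal N)/g}$. This is at most $\zeta$ if $K_0$ is large enough. ∎

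**Proof of Theorem 1:** Let $\lambda=\frac92$ for the bound on $g_\Delta$ and $\lambda=4$ for the bound on $g_{II}$. Choose $\zeta>0$ such that $(\lambda+\epsilon)(1-16\zeta)\ge\lambda$ for both values. Put $K=K_0(\zeta)+1$ and
$$g=\lceil(\lambda+\epsilon)\tau m+K_0p\rceil .$$
Let $Q$ be the distribution of $(x_1+x_2)/2$, where $x_1,x_2$ are independent and uniform on $C$. Let $Y$ consist of the $g$ points given by Lemma 1.

Suppose that $X\cup Y$ has an FPC $W$ of the kind excluded in Definition 1 or 2, respectively. Write $|W\cap C|=\vartheta m$, so that $\vartheta>\frac12$. In the first case, $\gamma>\frac12$ gives $|W\cap X|<(3\vartheta-1)m\le\frac94\vartheta^2m$. In the second case, $|W\cap X|=\vartheta m<2\vartheta^2m$. In both cases,
$$|W\cap X|<\lambda\vartheta^2m/2.\tag{3}$$

Use coordinates in which $\mu_W=0$ and $\Sigma_W=I$, and let $\nu$ be the mean of $W\cap C$. The second moment of $W$ in the direction of $\nu$ is 1, so
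$$\|\nu\|^2\le\frac{|W|}{\vartheta m}\le 4+\frac{2g}m .$$
Because $m\ge2p$, this is bounded in terms of $\epsilon$. For large $p$, therefore, $\tau+\|\nu\|^2/(2c)\le\zeta$.

Let $f=\max(0,1-d_W^2/c)$, so that $1-f\in\mathcal F$. With probability $\vartheta^2$, both $x_1$ and $x_2$ belong to $W$. Given this event, their midpoint has expected squared norm at most $(c+\|\nu\|^2)/2$. Hence $E_Qf\ge\vartheta^2/2-\|\nu\|^2/(2c)$.

Since $W$ is an FPC, $f$ vanishes at all data points outside $W$ and equals $1-d_W^2/c$ on $W$. Lemma 1 and (2) give
$$g\Big(\frac{\vartheta^2}2-\frac{\|\nu\|^2}{2c}-\zeta\Big)\le\sum_{y\in Y}f(y)\le\tau\left(|W\cap X|+g\right).$$
Thus $g(\vartheta^2/2-2\zeta)\le\tau|W\cap X|$. With $\vartheta^2/2>\frac18$ and (3), it follows that $g(1-16\zeta)<\lambda\tau m$. This contradicts the choice of $g$. ∎

Two more lemmas are needed for Theorem 2. The first is a determinant argument of the kind used to prove convergence of trimming iterations; compare Rousseeuw and Van Driessen (1999) and, for FPCs, Hennig and Christlieb (2002). With $z$ as in (1), put
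$$\Psi(W)=|W|^{c+1}\Big/\det\sum_{x\in W}z(x)z(x)'.$$

**Lemma 2.** *As long as the matrices involved are nonsingular, $\Psi(W)$ strictly increases if a non-outlier is added to $W$, and if an outlier is removed from $W$.*

**Proof of Lemma 2:** Let $n=|W|$. By (1), adding a non-outlier multiplies the determinant by at most $1+(c+1)/n<(1+1/n)^{c+1}$. Removing an outlier multiplies it by less than $1-(c+1)/n\le(1-1/n)^{c+1}$. ∎

**Lemma 3.** *Let $q_i$ be at most $L$ independent, finitely valued random vectors with $Eq_iq_i'\preceq I$. Let $w$ be a fixed vector, let $U,t>0$, and let $n\ge1$ be an integer. With probability at least $1-(L/t^2)^n$,*
$$\Big\|w+\sum_iq_i\Big\|\ge\Big(\sum_i\|q_i\|^2\,1[\|q_i\|\le U]\Big)^{1/2}-2(Lt+nU).$$

**Proof of Lemma 3:** Let $J=\{i:\|q_i\|\le U\}$. For $i\in J$, put
$$Z_i=w+\sum_{l\notin J}q_l+\sum_{l\in J,\ l<i}q_l,$$
and let $t_i\le U$ be the length of the projection of $q_i$ onto the span of $Z_i$. Pythagoras' theorem and two applications of the triangle inequality give
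$$\|Z_i+q_i\|\ge(\|Z_i\|^2+\|q_i\|^2)^{1/2}-2t_i .$$
For $b\ge0$, the map $x\mapsto\sqrt{x^2+b}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. By induction, therefore,
$$\Big\|w+\sum_i q_i\Big\|\ge\Big(\sum_{i\in J}\|q_i\|^2\Big)^{1/2}-2\sum_{i\in J}t_i .$$

Conditionally on $J$, the $q_i$ are still independent. Given $J$ and all vectors that enter $Z_i$, Markov's inequality bounds the probability of $t_i>t$ by $1/(t^2\Pr(i\in J))$. Any $n$ given indexes all belong to $J$ with probability $\prod\Pr(i\in J)$. So the probability that they all belong to $J$ and all have $t_i>t$ is at most $t^{-2n}$. There are at most $L^n$ choices of these indexes. If none of these events occurs, then $\sum t_i\le Lt+nU$. ∎

**Proof of Theorem 2:** Use the notation of Example 1 and put
$$T=c-p,\qquad r=\lceil\log p\rceil,\qquad g=\lfloor(\lambda-\epsilon)\tau m\rfloor .$$
Note that $T$ is of order $\sqrt p$. The symbols $O$ and $o$ refer to $p\to\infty$. The bounds they stand for depend only on $p,\alpha,\epsilon$, and not on $m$, $H$ or the added points. The dimension is taken large, and limits $\delta\to0$ are taken with $p$, $m$, $H$ and the labels fixed.

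*Step 1: Coordinates adapted to a face.* For nonempty $S\subseteq[k]$ and $y\in\mathbb R^k$, let $y(S)=\sum_{a\in S}y_a$. Define an invertible affine map $\psi_S$ of $\mathbb R^k$ by
$$(\psi_Sy)_a=\begin{cases}\sqrt{|S|}\Big(y_a-\dfrac{y(S)}{|S|}\Big)+\dfrac{y(S)-1}{\delta|S|},&a\in S,\\[2mm] y_a/\delta,&a\notin S.\end{cases}$$
If $y$ is within $\delta^2$ of $e_b+\delta\xi$ with $b\in S$, then, as $\delta\to0$,
$$\psi_Sy\to\sqrt{|S|}\Big(e_b-\frac{\mathbf 1_S}{|S|}\Big)+\frac{\xi(S)}{|S|}\mathbf 1_S+\sum_{a\notin S}\xi_ae_a.\tag{4}$$
The squared norm of this limit is $k-1+\xi(S)^2/|S|$. It equals $k$ if $S=[k]$.

A uniform $\xi\in\Xi$ is symmetric and exchangeable, and $\xi([k])^2=k$. Hence $E\xi=0$ and $E\xi\xi'=I$. For an independent uniform $b\in S$, the limit (4) thus has mean 0 and covariance matrix $I$.

Given $(j,S)$, define $z^\delta(x)\in\mathbb R^{p+1}$ as follows. Apply $\psi_S$ to block $j$ and $\psi_{[k]}$ to every other block. Standardize the last coordinate to mean 0 and variance 1 under $P$, keep the remaining coordinates, and put a 1 in front.

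For a point whose label has $a_j\in S$, the vector $z^\delta(x)$ converges to a vector $z$ that depends only on the label and on $(j,S)$. The standardized last coordinate is uniform on two or three values, so its square is at most 2. Therefore
$$E_P(zz'\mid a_j\in S)=I,\qquad\|z\|^2\le p+1+\xi_j(S)^2/|S|\le2p.\tag{5}$$

*Step 2: Choice of the labels.* Consider the events $\{a_j\in S,\ z'Dz>0\}$ for all $j$, $S$ and symmetric matrices $D$. Since the first coordinate of $z$ is 1, they cover all quadratic inequalities. For fixed $(j,S)$, their VC dimension is at most $(p+1)^2$. There are at most $L2^k$ pairs $(j,S)$, so by Sauer's lemma the whole class has VC dimension $O(p^2)$.

By (VC) and $m\ge p^7$, the labels can be chosen so that they approximate $P_0$ and $P_1$, respectively, within $O(p^{-5/2})$ on all these events. For every face $F=F(j,S)$ it follows that:

> $(*)$ The proportion of points of $F$ that satisfy any given quadratic inequality in $z$ differs by $O(p^{-5/2})$ from its probability under $P(\cdot\mid a_j\in S)$.

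Write $N=|F|$. For a unit vector $e$, apply $(*)$ to $(e'z)^2>t$ and integrate over $0\le t\le2p$. With (5), this gives
$$(1-1/p)I\preceq\frac1N\sum_Fzz'\preceq(1+1/p)I.\tag{6}$$

The same argument applies to $C$, with $S=[k]$, with $P_0$ in place of $P$, and with the last coordinate unchanged. In these coordinates $\|z\|^2=p+1$ on $C$, and $\|z\|^2\ge H^2>4(c+1)$ on $X\setminus C$. By (1), and because $T\to\infty$, the set $C$ is an FPC for small $\delta$. In case (a), also $i(C)>v$ for small $\delta$.

Furthermore, $|F\cap C|=(s/k+O(p^{-5/2}))m$, and in case (a) $|F\setminus C|=(s/(2k)+O(p^{-5/2}))m$. In both cases, therefore,
$$N=(\lambda\theta^2/2+o(1))m,\qquad pg/N=O(T).\tag{7}$$

Call $W\subseteq F\cup Y$ *admissible* for $F$ if $|F\setminus W|\le N/p^2$. For admissible $W$, the similarity $\gamma(C,W\cap X)$ is at least $\frac{s/k}{1+s/(2k)}-O(p^{-2})$ in case (a), and at least $s/k-O(p^{-2})$ in case (b). Since $s/k\ge\theta+1/k$, it exceeds $\frac12$.

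Put $\Gamma=(c+1)2^{c+2p+3}$. The inverses of the maps $\psi_S$ have bounded coefficients for $\delta\le1$. So there is $R<\infty$, independent of $\delta\le 1$, $j$ and $S$, such that $\|z^\delta(x)\|^2\le\Gamma$ implies $\|x\|\le R$.

> **Claim.** If $\delta$ is small enough, then for every $Y$ with $|Y|\le g$ the dataset $X\cup Y$ has an FPC that is admissible for some face and whose domain lies in $\{\|x\|\le R\}$.

The Claim implies (a). In case (b), the domain of $C$ lies in the same ball for small $\delta$, by (1) and the analogue of (6) for $C$. Further data points at distance more than $v=2R$ from $C$ then affect neither $C$ nor the FPC of the Claim. So the Claim also implies (b).

Suppose that the Claim fails along a sequence $\delta\to0$, with added points $Y=Y^\delta$. Pass to a subsequence on which $|Y|$ is constant and each added point $y$ either converges to a limit $\bar y$ or tends to infinity.

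*Step 3: Choice of the face.* Let $Y_0$ consist of the convergent added points whose limits have coordinate sum 1 in every block. For $y\in Y_0$, let $\bar y_{ia}$ be coordinate $a$ of block $i$ of $\bar y$, and let $\sigma_i(y)=\{a:\bar y_{ia}\ne0\}$.

Call the symbol $a$ *crowded* in block $i$ if more than $r^2g/k$ points $y\in Y_0$ have $a\in\sigma_i(y)$ and $|\sigma_i(y)|\le r$. Each block has at most $k/r$ crowded symbols. Put
$$\kappa_i(y)=\begin{cases}1/|\sigma_i(y)|&\text{if }|\sigma_i(y)|\le r\text{ and }\sigma_i(y)\text{ contains no symbol crowded in block }i,\\0&\text{otherwise,}\end{cases}$$
and $\kappa(y)=\frac1L\sum_i\kappa_i(y)\in[0,1]$.

Choose $j$ uniformly, and then $S$ uniformly among the sets of $s$ symbols that are not crowded in block $j$. A given set of $n$ uncrowded symbols lies in $S$ with probability at most $\theta_1^n$, where $\theta_1=s/(k-k/r)=\theta+o(1)$. For $\frac12\le\theta\le\frac23$, one has $\max_{n\ge1}n\theta^n=2\theta^2$. Treating the supports of size greater than $r$ separately and averaging over $j$ gives
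$$\Pr(\sigma_j(y)\subseteq S)\le\kappa(y)\max_{n\ge1}n\theta_1^n+\theta_1^r=2\theta^2\kappa(y)+o(1).$$
Because $\kappa(1-\kappa)\le\frac14$, some $(j,S)$ satisfies
$$\sum_{y\in Y_0:\ \sigma_j(y)\subseteq S}(1-\kappa(y))\le(\theta^2/2+o(1))g.\tag{8}$$
Fix this face $F$ and its coordinates $z^\delta$.

*Step 4: Choice of the cluster.* Let $M_W^\delta=\frac1N\sum_{x\in W}z^\delta(x)z^\delta(x)'$. By (5) and (6), every admissible $W$ satisfies
$$\frac1N\sum_{F\cap W}zz'\succeq(1-3/p)I.\tag{9}$$
For small $\delta$, therefore, $M_W^\delta\succeq I/2$ for all admissible $W$, and $M_F^\delta\preceq2I$.

Let $W$ maximize $\Psi$ among the admissible sets, and put $Y'=W\cap Y$. By Lemma 2,
$$\text{all points of }(F\cup Y)\setminus W\text{ are outliers, and no point of }Y'\text{ is an outlier.}\tag{10}$$

From $\Psi(W)\ge\Psi(F)$ and $|W|\le2N$ it follows that $\det M_W^\delta\le2^{c+p+2}$. Hence $M_W^\delta\preceq2^{c+2p+2}I$. By (1) and $|W|\ge N/2$, the domain of $W$ lies in $\{\|z^\delta(x)\|^2\le\Gamma\}$, and thus in the ball of radius $R$. By the definition of $\psi_S$, this has two further consequences.

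- For small $\delta$, all points of $X\setminus F$ are outliers, because for them $z^\delta$ has a coordinate of order $1/\delta$.
- On a further subsequence, $W$ is constant as a set of indexes, and $z^\delta(y)$ converges to some $z(y)$ for every $y\in Y'$. Each such $y$ belongs to $Y_0$ and has $\sigma_j(y)\subseteq S$.

On this subsequence, let
$$M=\lim M_W^\delta,\qquad A=\frac1N\sum_{y\in Y'}z(y)z(y)',\qquad B=I-(I+A)^{-1}.$$
Then $0\preceq B\preceq I$, and by (6) and (9),
$$(1-3/p)(I+A)\preceq M\preceq(1+1/p)(I+A).\tag{11}$$
Since no point of $Y'$ is an outlier, (1), (7) and (11) give
$$\operatorname{tr}B=\frac1N\sum_{y\in Y'}z(y)'(I+A)^{-1}z(y)\le\frac{2g(c+1)}{|W|}=O(T).\tag{12}$$

Put
$$G=\frac pN\sum_{y\in Y'}\kappa(y)=O(T).$$
The next two steps show that $z'Bz\ge G-o(T)$ for almost all points of $F$.

*Step 5: The contribution of single symbols.* For $i\ne j$ and $a\in[k]$, let $\phi_{ia}\in\mathbb R^{p+1}$ have first coordinate 1, block $i$ equal to $\sqrt k(e_a-\mathbf 1/k)$, and all other coordinates 0. Direct calculation gives
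$$\phi_{ia}'\phi_{ib}=k\,1[a=b],\qquad z(y)'\phi_{ia}=k\bar y_{ia}\quad(y\in Y').$$
So $\Pi_i=\frac1k\sum_a\phi_{ia}\phi_{ia}'$ is an orthogonal projection. Its range is spanned by the first coordinate and the vectors with sum zero in block $i$. With $\beta_{ia}=\phi_{ia}'B\phi_{ia}$, (12) yields
$$\frac1k\sum_{i\ne j}\sum_a\beta_{ia}=\sum_{i\ne j}\operatorname{tr}(B\Pi_i)\le\operatorname{tr}B+L=O(T).\tag{13}$$

Let $Y_i=\{y\in Y':\kappa_i(y)>0\}$ and
$$b_{ia}=\frac{k^2}N\sum_{y\in Y_i}\min(\bar y_{ia}^2,1).$$
This sum has no nonzero terms if $a$ is crowded, and at most $r^2g/k$ otherwise. Hence
$$b_{ia}\le b^*:=r^2kg/N=O(r^2T/L).$$
For $y\in Y_i$, one has $\sum_a\min(\bar y_{ia}^2,1)\ge\kappa_i(y)$. This is clear if some $|\bar y_{ia}|\ge1$, and otherwise it follows from $\sum_a\bar y_{ia}=1$ by the Cauchy–Schwarz inequality. Since $p-kL\le k$,
$$\frac1k\sum_{i\ne j}\sum_ab_{ia}\ge\frac kN\sum_{y\in Y'}(L\kappa(y)-1)\ge G-\frac{2kg}N=G-o(T).\tag{14}$$

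To compare $\beta_{ia}$ with $b_{ia}$, fix $i\ne j$ and let $V$ be the matrix with rows $z(y)'/\sqrt N$, $y\in Y_i$. Since $V'V\preceq A$,
$$B\succeq I-(I+V'V)^{-1}=V'(I+VV')^{-1}V.$$
Let $\Lambda$ be the orthogonal projection onto the span of the eigenvectors of $VV'$ with eigenvalues above $1/r$. Each of these eigenvalues contributes more than $1/(r+1)$ to the trace of the right-hand side. By (12), $\Lambda$ has rank $O(rT)$. Moreover,
$$(I+VV')^{-1}\succeq(1-1/r)(I-\Lambda).$$

Put $v_a=V\phi_{ia}=(k\bar y_{ia}/\sqrt N)_{y\in Y_i}$, so that $\|v_a\|^2\ge b_{ia}$. Let $\hat v_a=v_a/\|v_a\|$, or $\hat v_a=0$ if $v_a=0$, and let $\pi_{ia}=\|\Lambda\hat v_a\|^2$. Then
$$\beta_{ia}\ge(1-1/r)\|v_a\|^2(1-\pi_{ia})\ge(1-1/r)b_{ia}-b^*\pi_{ia}.\tag{15}$$
If $Y_i$ is empty, (15) holds with $\pi_{ia}=0$.

Every coordinate is nonzero in at most $r$ of the vectors $\hat v_a$. By the Cauchy–Schwarz inequality, $\sum_a(\hat v_a'e)^2\le r\|e\|^2$ for every vector $e$. Summing over an orthonormal basis of the range of $\Lambda$ gives
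$$\sum_a\pi_{ia}=O(r^2T).\tag{16}$$

Now let $U^2=TL^{-3/4}$. By (15),
$$\beta_{ia}1[\beta_{ia}\le U^2]\ge(1-1/r)b_{ia}-b^*\pi_{ia}-b^*\beta_{ia}/U^2,$$
because the right-hand side is nonpositive if $\beta_{ia}>U^2$. Summation with (13), (14) and (16) gives
$$\frac1k\sum_{i\ne j}\sum_a\beta_{ia}1[\beta_{ia}\le U^2]\ge G-o(T)-O\Big(\frac{r^4T^2}k\Big)-O\Big(\frac{r^2T}{L^{1/4}}\Big)=G-o(T).\tag{17}$$

*Step 6: The face contains few outliers.* Draw a label from $P(\cdot\mid a_j\in S)$. Its limit vector can be written as
$$z=w+\sum_{i\ne j}\phi_{ia_i},$$
where $w$ is independent of the symbols $a_i$, $i\ne j$. The vectors $q_i=B^{1/2}\phi_{ia_i}$ are independent and satisfy
$$\|q_i\|^2=\beta_{ia_i},\qquad Eq_iq_i'=B^{1/2}\Pi_iB^{1/2}\preceq I.$$

By Hoeffding's inequality, $\sum_i\|q_i\|^21[\|q_i\|\le U]$ falls more than $T/r$ below its expectation with probability at most $\exp(-2\sqrt L/r^2)=o(p^{-2})$. That expectation is the left-hand side of (17).

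Apply Lemma 3 conditionally on $w$, with the fixed vector $B^{1/2}w$, with $t=L$ and with $n=21$. Its exceptional probability is $L^{-21}=o(p^{-2})$, and its error term is $2(L^2+21U)=o(\sqrt T)$. Since $G=O(T)$, it follows that $z'Bz\ge G-o(T)$ with probability $1-o(p^{-2})$.

Given the sign of $\xi_j([k])$, the sum $\xi_j(S)$ arises from sampling $s$ signs without replacement. Its mean has absolute value $s/\ell\le\sqrt s$. By Hoeffding's inequality for sampling without replacement, $\xi_j(S)^2/s\le(1+r)^2$ except with probability $2e^{-r^2/2}=o(p^{-2})$. Together with (5), this shows that
$$z'(I+A)^{-1}z=\|z\|^2-z'Bz\le p-G+o(T)\tag{18}$$
with probability $1-o(p^{-2})$, where the right-hand side does not depend on the label.

By $(*)$, (18) holds for all but at most $N/p^2$ points of $F$. For a point $x$ that satisfies it, (1) and (11) give
$$\begin{aligned}
\lim_{\delta\to0}\,(1+d_W^2(x))&=\frac{|W|}N\,z'M^{-1}z\\
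&\le\Big(1+\frac{|Y'|}N\Big)\frac{p-G+o(T)}{1-3/p}\\
&\le p+\frac pN\sum_{y\in Y'}(1-\kappa(y))+o(T)\\
&\le p+\Big(1-\frac\epsilon\lambda+o(1)\Big)T\ <\ c .
\end{aligned}$$
The last line uses (7), (8) and $p\tau\le T$. For small $\delta$, the set $\mathcal O$ of outliers in $F$ therefore has at most $N/p^2$ elements.

*Step 7: $W$ is an FPC.* By (10), $F\setminus W\subseteq\mathcal O$. If $W$ contained a point $x\in\mathcal O$, then $W\setminus\{x\}$ would omit from $F$ only points of $\mathcal O$, and so it would be admissible. By Lemma 2, this contradicts the maximality of $\Psi(W)$. Together with (10), this shows that $W$ contains no outlier.

By Step 4, all other points of $X\cup Y$ are outliers. Thus, for small $\delta$ in the subsequence, $W$ is an admissible FPC whose domain lies in the ball of radius $R$. This contradicts the choice of $Y^\delta$, and the Claim is proven. ∎
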